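# Likelihood-Optimal Finite-State Filters Forget: Stability and Conformal Validity under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration of a recurrent filter works when its scores behave alike on the calibration and test blocks. The usual guarantee is that the filter forgets its initial state. Limmer proposed that likelihood training can itself supply this stability, at the level of emitted predictive laws, and derived it from a stable oracle and an identification hypothesis. We prove it without either hypothesis for finite-state Bayes filters, a class that contains all finite hidden Markov models and regime-switching filters with bounded neural heads. The data may be any non-degenerate stationary process, such as an arbitrary stationary signal observed in Gaussian noise. We show that either the predictions forget exponentially fast, or the likelihood increases to first order along one of two explicit perturbations of the transitions. Hence every local maximiser of the likelihood forgets exponentially, however wrong the model is. Neither the model nor the data need mix. For Gaussian heads we deduce a memory bound for near-optimal filters that is uniform over data laws, and asymptotic validity of likelihood-trained conformal ellipsoids on ergodic data.

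## 1 Introduction

A filtered conformal ellipsoid takes its centre and shape from a learned filter and its radius from past Mahalanobis scores [1]. Because the filter is recurrent, every score depends on the whole history. A filter that never settles can calibrate in one mode and be tested in another. Coverage can then fail even on independent data (Proposition 5).

Limmer [1] puts forward two ideas about this problem. First, stability should be measured in the *observable quotient*, where states with the same predictions are identified. Second, it should follow from a small negative log-likelihood (NLL). The contraction theorem in [1] assumes that the model class contains a stable oracle, condition (O1). It also assumes that excess NLL controls the contraction modulus, condition (O4), which is the implication one would like to prove. So the underlying question remains: does optimising the likelihood of a wrong model make its filter stable?

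For finite-state Bayes filters it does. Suppose two initialisations keep predicting differently and neither falls behind. Noise in the data then lets each of them lead in turn by a large margin. A model that occasionally restarts its hidden state can follow the leader, and so has higher likelihood. The main difficulty is to show that these fluctuations must occur when no mixing or central limit theorem is available.

**Contributions.**

1. *Likelihood forces observable forgetting.* A finite-state filter that fails to forget exponentially has a direction of first-order likelihood ascent (Theorem 1). Every local maximiser therefore forgets (Corollary 2). No realisability, irreducibility, observability or mixing is assumed, and the distance from the true law may be large.
2. *A uniform memory bound.* A near-optimal Gaussian switching filter is approximated by a window of bounded length. The bound depends neither on the time scales of the data nor on the smallest fitted transition probability (Theorem 3).
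3. *Validity of the trained procedure.* When such a filter is fitted on one ergodic trajectory, its realised conformal coverage converges to the target almost surely (Theorem 4).

## 2 Related work

**Filter stability.** One line of work obtains exponential forgetting from mixing of the model, through primitive transition matrices or local Doeblin conditions [2, 3, 4]. It tolerates misspecified data, and the theory of misspecified maximum likelihood is built on such conditions [5, 6]. The link between forgetting and a Lyapunov gap appears in [2]. A second line dispenses with mixing but requires the data to follow the model. It includes merging of opinions [7], observability [8, 9] and prediction with short memory [10]. We need neither a mixing model nor a correct one. We know of no earlier theorem that derives stability from optimality of the fit.

**Conformal prediction under dependence.** Existing guarantees assume mixing, small switch coefficients or functional dependence [11, 12, 13]. For a recurrent filter, dependence conditions must also be established for the scores. In [1] this is done through contraction. Theorem 4 is asymptotic, but it assumes no stability of the filter.

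**Tools.** The restart perturbation is the fixed-share device of Herbster and Warmuth [14]. Derrida and Hilhorst [15] found that weak coupling can change a Lyapunov exponent singularly. That a vanishing Lyapunov gap is a rigid phenomenon goes back to Furstenberg [16] and, for stationary sequences, Ledrappier [17]. Our proof combines finite-energy modification [18] with Eagleson's change-of-measure argument [19].

## 3 Preliminaries

**Sequence model.** Let $Y=(Y_t)_{t\in\mathbb Z}$ be stationary with law $P$. It takes values in a Polish space with a $\sigma$-finite reference measure $dy$. Write $S$ for the shift and $\mathcal I$ for the invariant $\sigma$-field. For a fixed $r\ge0$, the *context* is $Z_t=(Y_{t-r+1},\dots,Y_t)$.

**Assumption A (Non-degenerate data).** For every $n$, the conditional law of $(Y_1,\dots,Y_n)$ given all other observations is almost surely equivalent to $dy^{\otimes n}$.

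This holds for $Y_t=X_t+\sigma\xi_t$, where $X$ is any stationary process in $\mathbb R^N$, $\sigma>0$, and $\xi$ is independent standard Gaussian white noise. Indeed, the conditional law is then a mixture of Gaussian laws.

**Finite-state filters.** A model is a measurable family of nonnegative $d\times d$ matrices $M(y\mid z)$ such that $A(z)=\int M(y\mid z)\,dy$ is stochastic. The entry $M_{ij}(y\mid z)$ is the density of emitting $y$ and moving from state $i$ to state $j$. Put
$$M_t=M(Y_t\mid Z_{t-1}),\qquad M_{s:t}=M_{s+1}\cdots M_t,\qquad \pi_t^\mu=\frac{\mu M_{0:t}}{\mu M_{0:t}\mathbf 1}.$$
Thus $\pi_t^\mu$ is the filter started from the probability row vector $\mu$. Let $\nu$ be the uniform distribution and $\|\cdot\|$ the maximum absolute row sum. For nonnegative $W$ we have $\|W\|/d\le\nu W\mathbf 1\le\|W\|$. The population log-likelihood is
$$\ell(M)=\lim_n \tfrac1n\,\mathbb E\log\nu M_{0:n}\mathbf 1=\inf_n\tfrac1n\,\mathbb E\log\|M_{0:n}\|.$$

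**Assumption B (Finite likelihood and bounded use of context).** We have $\mathbb E\log^+\|M_1\|<\infty$ and $\ell(M)>-\infty$. There are an integrable matrix function $M^\circ$ and a function $0<\kappa\le1$ such that, entrywise and for all $y,z$,
$$\kappa(y)M^\circ(y)\le M(y\mid z)\le M^\circ(y).$$

For an ordinary hidden Markov model, $r=0$ and the displayed condition is automatic. Any pattern of zeros is allowed.

**Observable quotient.** Let $Q_{i,z}$ be the law of the entire output sequence of the model, started from state $i$ and context $z$. For $x\in\mathbb R^d$ set $Q_{x,z}=\sum_ix_iQ_{i,z}$, and let $\mathcal K_z=\{x:Q_{x,z}=0\}$. The observable quotient is $\mathbb R^d/\mathcal K_z$, with distance
$$\operatorname{dist}_z(\pi,\pi')=\|Q_{\pi,z}-Q_{\pi',z}\|_{\rm TV}.$$
This compares predictions at all horizons at once. The filter *forgets exponentially* if there is an $\mathcal I$-measurable $\gamma\in(0,\infty]$ such that, almost surely, for all strictly positive $\mu,\mu'$,
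$$\limsup_t\tfrac1t\log\operatorname{dist}_{Z_t}(\pi^\mu_t,\pi^{\mu'}_t)\le-\gamma .$$
For ergodic data, $\gamma$ is constant.

## 4 Filtered conformal prediction

**Gaussian switching filters.** For data in $\mathbb R^N$, let $\Theta$ consist of the pairs $\theta=(A,\psi)$, where $A$ is any stochastic matrix and $\psi$ lies in a compact metric space. Set
$$M_{ij}(y\mid z)=\varphi_i^\psi(y\mid z)A_{ij}.$$
Each head $\varphi_i^\psi(\cdot\mid z)$ is a Gaussian density whose mean and covariance are jointly continuous in $(\psi,z)$. For a fixed $B$, the means have norm at most $B$ and the covariance eigenvalues lie in $[B^{-1},B]$. A head may, for example, be a bounded graph network applied to the last $r$ observations. Assumption B holds whenever $\mathbb E|Y_0|^2<\infty$.

Write $\ell_P(\theta)$ for the population log-likelihood. Call $\theta$ *locally optimal* if $A$ is a local maximiser of $\ell_P(\cdot,\psi)$. For a fixed radius $\rho>0$, the *local excess NLL* is
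$$e_P(\theta)=\sup_{\|A'-A\|\le\rho}\ell_P(A',\psi)-\ell_P(A,\psi).$$
It is at most the excess NLL over the best model in $\Theta$.

**Algorithm 1.** Fix $\alpha\in(0,1)$ and $0<s_1<s_2$.

1. *Train.* Choose $\hat\theta_n=(\hat A,\hat\psi)$ so that no $A'$ within $\rho$ of $\hat A$ improves $n^{-1}\log\nu M_{0:n}\mathbf 1$ by more than $\epsilon_n$, where $\epsilon_n\to0$. The heads may be fitted in any way.
2. *Calibrate.* Freeze $\hat\theta_n$ and start the filter from $\nu$ at time $n$. Let $\hat Y_t,\hat\Sigma_t$ be the mean and covariance of its predictive law for $Y_t$. Put $R_t(y)=(y-\hat Y_t)^\top\hat\Sigma_t^{-1}(y-\hat Y_t)$. Among the next $m=\lfloor s_1n\rfloor$ scores $R_t(Y_t)$, let $\hat R$ be the one of rank $\lceil(m+1)(1-\alpha)\rceil$.
3. *Test.* Emit $\hat C_t=\{y:R_t(y)\le\hat R\}$ for $n+m<t\le n+\lfloor s_2n\rfloor$.

The maximum likelihood estimator over $\Theta$ satisfies step 1.

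## 5 Theory

**Theory map.** If restarts do not help, then the best initial state for a block gains only a bounded amount over the long-run likelihood. If the filter also fails to forget exponentially, long matrix products retain two comparable observable directions. We destroy one of them by replacing a finite block of data with a sample from the model. Non-degeneracy shows that such a replacement cannot change the long-run statistics of the products, a contradiction. Compactness then extends the result to near-optimal filters.

| Result | Data | Filter | Conclusion |
|---|---|---|---|
| Corollary 2 | stationary, non-degenerate | any local maximiser | exponential forgetting |
| Theorem 3(a) | stationary signal plus noise | small local excess NLL | uniform memory bound |
| Theorem 4 | ergodic, non-degenerate | fitted on one trajectory | asymptotic coverage |

### 5.1 Likelihood forces observable forgetting

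For $\eta\in(0,1)$ and a positive vector $g$, define the *restart* and the *tilt* of $M$ by
$$M^\eta=M\big((1-\eta)I+\eta\mathbf 1\nu\big),\qquad M^{(g)}_{ij}(y\mid z)=\frac{M_{ij}(y\mid z)\,g_j}{(A(z)g)_i}.$$
Both are $d$-state models. In $\Theta$ they change only the transition matrix.

**Theorem 1 (Forgetting or ascent).** *Under Assumptions A and B, at least one of the following holds.*

*(a) The filter forgets exponentially.*

*(b) Restarting has infinite slope: $\limsup_{\eta\downarrow0}\,[\ell(M^\eta)-\ell(M)]/\eta=+\infty$.*

*(c) For some vector $\tau\ge0$, $\ \liminf_{\eta\downarrow0}\,[\ell(M^{(\mathbf 1+\eta\tau)})-\ell(M)]/\eta>0$.*

**Corollary 2 (Local maximisers forget).** *Under Assumptions A and B, a model whose likelihood is not increased by sufficiently small restarts and tilts forgets exponentially. This applies to every local maximiser of the likelihood among $d$-state hidden Markov models, and to every locally optimal $\theta\in\Theta$.*

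### 5.2 From small excess NLL to uniform memory

Fix $\sigma>0$. Let $\mathcal P$ be the set of laws of $X+\sigma\xi$ with $X$ stationary and $\mathbb E|X_0|^4\le B$. Let $q_t$ be the predictive law of $Y_{t+1}$ from the filter started at $\nu$ at time $0$. Let $q_t^{[L]}$ be the same law when the filter is started at time $\max(0,t-L)$.

**Theorem 3 (Near-optimal filters).**

*(a) For every $\delta>0$ there are $\varepsilon>0$ and $L_0<\infty$, depending only on $\delta,\Theta,\rho,\sigma$ and $B$, with the following property. If $P\in\mathcal P$, $\theta\in\Theta$ and $e_P(\theta)\le\varepsilon$, then for some $L\le L_0$,*
$$\sup_{T\ge1}\frac1T\sum_{t=0}^{T-1}\mathbb E\|q_t-q_t^{[L]}\|_{\rm TV}\le\delta .$$

*(b) Let $P$ be ergodic and non-degenerate, with $\mathbb E|Y_0|^2<\infty$. Suppose every global maximiser in $\Theta$ is observable, meaning $\mathcal K_{Z_0}=\{0\}$ almost surely. Then there are $\varepsilon_0,\gamma_0>0$ such that every $\theta$ with $\ell_P(\theta)\ge\max_\Theta\ell_P-\varepsilon_0$ forgets at rate at least $\gamma_0$.*

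Part (a) is a counterpart, for wrong models, of the short-memory theorem of [10]. Part (b) is an almost-sure version of the implication sought in [1], for this class and without (O1) or (O4).

### 5.3 Conformal validity

**Theorem 4 (Validity after likelihood training).** *Let $P$ be ergodic and non-degenerate, with $\mathbb E|Y_0|^2<\infty$. In Algorithm 1, the fraction of test times at which $Y_t\in\hat C_t$ converges to $1-\alpha$ almost surely.*

The estimates $\hat\theta_n$ need not converge. They may approach reducible, periodic or unidentifiable models.

## 6 Examples

Throughout this section $N=1$, $d=2$, $r=0$ and $A=I$.

**Small excess NLL is not enough for exact forgetting.** The next result shows that $\delta$ cannot be zero in Theorem 3(a), and that observability is needed in Theorem 3(b).

**Proposition 5.** *Let the data be i.i.d. $\mathcal N(0,1)$. For small $\varepsilon>0$, take heads $\mathcal N(0,v_1)$ and $\mathcal N(0,v_2)$, where $v_1<1<v_2$ solve $\log v+1/v=1+2\varepsilon$. This filter has excess NLL $\varepsilon$, and its predictions from distinct positive priors do not merge. If it is used in steps 2 and 3 of Algorithm 1, then with probability bounded away from zero as $n\to\infty$, its realised coverage is at most $1-\alpha-c_\alpha\sqrt\varepsilon$, where $c_\alpha>0$.*

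**The quotient is needed.** Keep these data and let both heads be $\mathcal N(0,1)$. The model is globally optimal, yet $\pi_t^\mu=\mu$ for all $t$.

**Forgetting need not hold for every input.** With heads $\mathcal N(0,1)$ and $\mathcal N(2,1)$ the model is again optimal. On the input $1,1,1,\dots$ the filter stays at its prior.

**Assumption A cannot be deleted.** If $Y_t\equiv0$ and the heads are $\mathcal N(\pm1,1)$, all transition matrices have the same likelihood. So $A=I$ is locally optimal, and it does not forget.

## 7 Discussion and limitations

**Main takeaway and scope.** For finite-state Bayes filters, observable stability is a consequence of optimising the likelihood. The proof uses the positive linear structure of the recursion. It allows neural heads with finite context and, in Theorem 1, context-dependent transitions. It does not cover the untruncated GRU recursion of [1].

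**Theory and validity.** We obtain no explicit values for $\gamma$, $\varepsilon$ or $L_0$. Theorem 4 concerns coverage averaged over the test block and has no rate. Explicit bounds in terms of $d$ and the noise level remain open.

## Appendix A. Observable forgetting

Besides the ordinary ergodic theorem, we use two classical results.

- *Kingman [20].* Let $f_{s:t}$ be stationary, with $f_{s:u}\le f_{s:t}+f_{t:u}$ and $\mathbb Ef_{0:1}^+<\infty$. Then $f_{0:n}/n\to\inf_k\mathbb E[f_{0:k}\mid\mathcal I]/k$ almost surely. The limit has expectation $\inf_k\mathbb Ef_{0:k}/k$.
- *Blackwell–Dubins [7].* Let $Q\ll Q'$ be laws of a sequence. The total variation distance between their conditional laws of the future, given the first $n$ terms, tends to zero $Q$-almost surely.

Set $\lambda=\lim n^{-1}\log\|M_{0:n}\|$ and $\ell=\ell(M)$, so that $\mathbb E\lambda=\ell$.

### A.1 The gap in the observable quotient

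Let $\Pi_z$ be the orthogonal projection onto $\mathcal K_z^\perp$. It is measurable in $z$. Since $x\mathbf 1=0$ for $x\in\mathcal K_z$, we have $\Pi_z\mathbf 1=\mathbf 1$.

By Fubini's theorem, $\mathcal K_zM(y\mid z)\subset\mathcal K_{z'}$ for almost every $y$, where $z'$ is the updated context. Assumption A then gives $M_{t:u}\Pi_{Z_u}=\Pi_{Z_t}M_{t:u}\Pi_{Z_u}$ almost surely.

Let $\omega_{s:t}$ be the product of the two largest singular values of $M_{s:t}\Pi_{Z_t}$, with $\omega=0$ if $d=1$. This is the norm of the second exterior power, so $\omega_{s:u}\le\omega_{s:t}\omega_{t:u}$. Define
$$\zeta_{s:t}=\frac{\omega_{s:t}}{\|M_{s:t}\|^2}\le d,\qquad \gamma=2\lambda-\lim_n\tfrac1n\log\omega_{0:n}\in[0,\infty].$$

Write $|\cdot|$ for the Euclidean norm. We have $\|Q_{x,z}\|_{\rm TV}\le\sqrt d\,|x\Pi_z|$ and $|(x'\mathbf 1)x-(x\mathbf 1)x'|\le\sqrt d\,|x\wedge x'|$. Taking $x=\mu M_{0:t}\Pi_{Z_t}$ and $x'=\mu' M_{0:t}\Pi_{Z_t}$ in the second inequality gives
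$$\operatorname{dist}_{Z_t}(\pi_t^\mu,\pi_t^{\mu'})\le\frac{d\,\omega_{0:t}}{(\mu M_{0:t}\mathbf 1)(\mu'M_{0:t}\mathbf 1)}.\tag{1}$$
Also $\mu M_{0:t}\mathbf 1\ge(\min_i\mu_i)\|M_{0:t}\|$. It therefore suffices to prove that $\gamma>0$ almost surely when (b) and (c) both fail.

**Lemma 6 (Collapse on the model's own output).** *Fix a context $z$, and evaluate $\zeta_{0:n}$ on a sample from $Q_{\nu,z}$ with initial context $z$. Then $\zeta_{0:n}\to0$ in probability.*

*Proof.* Let $w$ be the first $n$ symbols, $W$ their matrix product and $z_n$ the final context. Put $u=\nu W/\nu W\mathbf 1$ and $x_i=e_iW-(e_iW\mathbf 1)u$. Then
$$\mathbb E\frac{\|Q_{x_i,z_n}\|_{\rm TV}}{\nu W\mathbf 1}=\int(e_iW\mathbf 1)\,\big\|Q_{i,z}(\cdot\mid w)-Q_{\nu,z}(\cdot\mid w)\big\|_{\rm TV}\,dw\longrightarrow0$$
by Blackwell–Dubins, because $Q_{i,z}\ll Q_{\nu,z}$.

By equivalence of norms on the quotient, $|x\Pi_{z'}|\le c(z')\|Q_{x,z'}\|_{\rm TV}$ for a finite measurable function $c$. For $n\ge r$, the density of $z_n$ is at most the fixed integrable function $\prod_{k\le r}\|M^\circ(y_k)\|$. Hence $c(z_n)$ is tight, and $|x_i\Pi_{z_n}|/\|W\|\to0$ in probability.

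The matrix $W\Pi_{z_n}$ differs from a rank-one matrix by the matrix with rows $x_i\Pi_{z_n}$. Its second singular value is therefore $o(\|W\|)$ in probability. ∎

### A.2 What optimality provides

**Lemma 7 (Bounded defect).** *Put $D_n=\mathbb E\log\|M_{0:n}\|-n\ell\ge0$. If (b) fails, then $D=\sup_nD_n<\infty$.*

*Proof.* Cut after each time independently with probability $\eta$. Expanding the product that defines $M^\eta_{0:n}$ gives
$$\nu M^\eta_{0:n}\mathbf 1=\mathbb E_{\rm cuts}\prod_{\text{blocks }(s,t]}\nu M_{s:t}\mathbf 1.\tag{2}$$
A block of length $k$ has expected log-likelihood at least $k\ell+D_k-\log d$. The expected number of blocks is $\eta n+O(1)$. For each fixed $k$, the expected number of length $k$ is $n\eta^2(1-\eta)^{k-1}+O(1)$. Jensen's inequality and $D_k\ge0$ yield
$$\frac{\ell(M^\eta)-\ell}{\eta}\ge\sum_{k\ge1}\eta(1-\eta)^{k-1}D_k-\log d .$$
If (b) fails, the sum is at most some $C$ for all small $\eta$. Taking $\eta=1/n$ gives $\sum_{k<n}D_k\le eCn$ for large $n$. Since $D_n\le D_k+D_{n-k}$, summing over $1\le k<n$ gives $(n-1)D_n\le2eCn$. ∎

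Draw an edge $i\to j$ when $\int M^\circ_{ij}\,dy>0$. By Assumption B there is $c_*\in(0,1]$ such that $A_{ij}(z)\ge c_*$ on every edge, for all $z$. Off the edges, $A_{ij}(z)=0$, and $(M_t)_{ij}=0$ almost surely.

Let $\mathcal R$ be the union of the closed communicating classes, and $\mathcal T$ its complement. Write $M^{\mathcal T}_{s:t}$ for the product of the $\mathcal T\times\mathcal T$ submatrices. Let $\lambda_{\mathcal T}\le\lambda$ be its growth rate, equal to $-\infty$ if $\mathcal T$ is empty.

**Lemma 8 (Transient states do not dominate).** *If (c) fails, then $\lambda_{\mathcal T}<\lambda$ almost surely.*

*Proof.* Let $k_i$ be the graph distance from $i$ to $\mathcal R$. Put $h=c_*/2$ and $\tau_i=1-h^{k_i}$. On $\mathcal R$, both $\tau$ and $A(z)\tau$ vanish. For $i\in\mathcal T$,
$$(A(z)\tau)_i\le1-c_*h^{k_i-1}=\tau_i-h^{k_i}\le\tau_i-h^d .$$
Take $g=\mathbf 1+\eta\tau$. The constant matrix $\operatorname{diag}(g)$ conjugates $M^{(g)}$ to $\operatorname{diag}\big(g_i/(A(z)g)_i\big)M$. These diagonal factors are all at least $1$. On $\mathcal T$ they are at least $1+\eta h^d/(1+\eta)$. The growth rate of $M^{(g)}$ is thus at least
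$$\max\Big\{\lambda,\ \lambda_{\mathcal T}+\log\Big(1+\frac{\eta h^d}{1+\eta}\Big)\Big\}.$$
So the lower limit in (c) is at least $h^dP(\lambda_{\mathcal T}=\lambda)$. ∎

We need one more property of the graph. There is $c_0>0$ such that, for every $n$ and every initial context,
$$\int W_{ab}(w)\,dw\ge c_0\quad\text{if }a\in\mathcal R\text{ and a path of length }n\text{ leads from }a\text{ to }b.\tag{3}$$
Here $W(w)$ is the product along the word $w$ of length $n$. The integral is the probability that the hidden chain moves from $a$ to $b$ in $n$ steps.

To prove (3), choose $n_0$ so that, within each closed class, a path of exactly $n_0$ steps joins any two states whose cyclic phases permit one. If $n\ge n_0$, the chain started at $a$ has the right phase at time $n-n_0$. From there it follows a prescribed path to $b$ with probability at least $c_*^{n_0}$. If $n<n_0$, use the given path. Thus $c_0=c_*^{n_0}$ works.

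### A.3 Proof of Theorem 1

Assume that (b) and (c) fail. Suppose, for a contradiction, that the invariant event $G=\{\gamma=0\}$ has positive probability.

*Step 1 (products rarely collapse on $G$).* By Kingman's theorem, $\mathbb E[\log\|M_{0:n}\|\mid\mathcal I]\ge n\lambda$ almost surely, and $\mathbb E[\log\omega_{0:n}\mid\mathcal I]\ge2n\lambda$ on $G$. Lemma 7 therefore gives
$$\mathbb E\big[\mathbb 1_G\log(d/\zeta_{0:n})\big]\le\log d+2D.$$
The integrand is nonnegative. Hence, for all $n$ and all $\varepsilon\in(0,1)$,
$$P(G,\ \zeta_{0:n}\le\varepsilon)\le\beta(\varepsilon):=\frac{\log d+2D}{\log(d/\varepsilon)}.\tag{4}$$

*Step 2 (replacing a block preserves this bound).* Fix $n\ge r$. Given $Y$, draw $w$ as the first $n$ symbols of a sample from $Q_{\nu,Z_0}$. Let $Y'$ be $Y$ with $(Y_1,\dots,Y_n)$ replaced by $w$. By Assumption A, the law of $Y'$ has a density $\phi$ with respect to $P$.

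Every invariant event agrees, modulo $P$, with a tail event. To see this, approximate it by cylinder events and shift them to the right. Tail events are unaffected by the replacement. Hence $\mathbb 1_G(Y')=\mathbb 1_G(Y)$ almost surely, and $\mathbb E[\phi\mid\mathcal I]=1$.

For $H>n+r$ define
$$f_H=\mathbb 1_G\cdot\frac1H\sum_{j=H+1}^{2H}\mathbb 1\{\zeta_{-j:3H-j}\le\varepsilon\}.$$
Then $0\le f_H\le1$ and $|f_H\circ S-f_H|\le1/H$. By (4), $\mathbb Ef_H(Y)\le\beta(\varepsilon)$. Stationarity gives, for every $l\ge1$,
$$\big|\mathbb E[\phi f_H]-\mathbb Ef_H\big|\le\frac lH+\mathbb E\Big|\frac1l\sum_{i<l}\phi\circ S^i-1\Big|.$$
Let $H\to\infty$ and then $l\to\infty$. The $L^1$ ergodic theorem yields
$$\limsup_{H\to\infty}\mathbb Ef_H(Y')\le\beta(\varepsilon).\tag{5}$$
This bound does not depend on $n$.

*Step 3 (past and future connect through a recurrent state).* Fix $j\in(H,2H]$ and put $k=3H-j$. On the original data set
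$$U=M_{-j:0},\qquad W=M_{0:n},\qquad V=M_{n:k}.$$
On $Y'$ the corresponding products are $U$, $W'$ and $V'$. Only the contexts of the first $r$ factors distinguish $V'$ from $V$. So, entrywise,
$$\bar\kappa V\le V'\le\bar\kappa^{-1}V,\qquad\bar\kappa=\prod_{i=1}^r\kappa(Y_{n+i}).$$

The nonnegative variable $\log(\|U\|\|W\|\|V\|/\|UWV\|)$ has mean at most $3D$. We can therefore choose $c\in(0,1)$, independent of $n,H,j$ and $\varepsilon$, so that each of the events
$$\|UWV\|\ge c\|U\|\|W\|\|V\|,\qquad \bar\kappa\ge c$$
fails with probability at most $P(G)/6$. Put $c_1=c/d^2$. By Lemma 8 and stationarity, once $H$ is large the event $\|M^{\mathcal T}_{-j:0}\|<c_1\|U\|$ also fails with probability at most $P(G)/6$.

Let $E$ be the intersection of these three events with $G$. It depends only on $Y$, and $P(E)\ge P(G)/2$. On $E$ there are indices $i,a,b$, chosen as functions of $Y$, with
$$U_{ia}W_{ab}(V\mathbf 1)_b\ge c_1\|U\|\|W\|\|V\|.$$
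Each factor on the left is at most the corresponding norm. It follows that
$$U_{ia}\ge c_1\|U\|,\qquad W_{ab}>0,\qquad (V'\mathbf 1)_b\ge c^2c_1\|V'\|.\tag{6}$$
A path that ends in $\mathcal T$ lies entirely in $\mathcal T$. The first inequality in (6) therefore forces $a\in\mathcal R$. The second supplies a path of length $n$ from $a$ to $b$. Thus (3) gives $\int W'_{ab}\,dw\ge c_0$.

*Step 4 (the inserted block collapses the whole product).* Given $Y$, the word $w$ has density $\nu W'\mathbf 1$. On $E$, consider the set of words
$$F=\{w:W'_{ab}\ge(c_0/2)\,\nu W'\mathbf 1\}.$$
Its complement contributes at most $c_0/2$ to $\int W'_{ab}\,dw$. Since $W'_{ab}\le d\,\nu W'\mathbf 1$, the set $F$ has conditional probability at least $c_0/(2d)$. For $w\in F$, (6) gives
$$\|UW'V'\|\ge c_2\|U\|\|W'\|\|V'\|,\qquad c_2=\frac{c^2c_1^2c_0}{2d}.$$
Submultiplicativity of $\omega$ holds almost surely on $Y'$, because its law is absolutely continuous with respect to $P$. So, with probability at least $p_0=c_0P(G)/(4d)$, the event $G$ occurs and
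$$\zeta_{-j:k}(Y')\le(d/c_2)^2\,\zeta_{0:n}(Y').$$

*Step 5 (combine).* The constants $p_0$ and $c_2$ do not depend on $n$ or $\varepsilon$. Choose $\varepsilon$ with $\beta(\varepsilon)<p_0/2$. By Lemma 6, averaged over $Z_0$, choose $n$ so that $(d/c_2)^2\zeta_{0:n}(Y')>\varepsilon$ has probability at most $p_0/2$. Step 4 then gives $\mathbb Ef_H(Y')\ge p_0/2$ for all large $H$, contradicting (5).

Hence $\gamma>0$ almost surely, and (1) proves (a). ∎

Corollary 2 follows because its hypothesis excludes (b) and (c).

## Appendix B. Near-optimal filters and coverage

### B.1 Two limit lemmas

We now work in $\Theta$. Consider sequences $Y^j$, random or fixed, and horizons $T_j\to\infty$. Call them *$P$-typical* if
$$\bar P_j=\frac1{T_j}\sum_{t=0}^{T_j-1}\operatorname{Law}(S^tY^j)\to P$$
weakly, and each coordinate function $|y_s|^2$ is uniformly integrable under $(\bar P_j)$. Put
$$\mathcal L_j(\theta)=T_j^{-1}\,\mathbb E\log\nu M_{0:T_j}(Y^j)\mathbf 1,$$
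with the matrices taken at parameter $\theta$.

The functions $\log\|M_{0:k}\|$ and $\log\pi M_{0:k}\mathbf 1$ are jointly continuous in $(\theta,\pi,y)$. They are bounded in absolute value by $C\sum_{s=1}^k(1+|y_s|^2)$. Their integrals therefore converge along the weak limits taken below.

**Lemma 9 (Optimality passes to the limit).** *Let $(Y^j,T_j)$ be $P$-typical and let $\theta_j=(A_j,\psi_j)\to\theta=(A,\psi)$. Suppose that*
$$\limsup_j\,[\mathcal L_j(A',\psi_j)-\mathcal L_j(\theta_j)]\le0\quad\text{whenever }\|A'-A\|<\rho.$$
*Then $\theta$ is locally optimal for $P$, and $\mathcal L_j(\theta_j)\to\ell_P(\theta)$. The same holds with $\ell_{P_j}$ in place of $\mathcal L_j$ if $P_j\to P$ in $\mathcal P$.*

*Proof.* Divide $(0,T_j]$ into blocks of length $k$ and average over the $k$ possible offsets. The end pieces are negligible by uniform integrability. Submultiplicativity gives $\limsup_j\mathcal L_j(\theta_j)\le k^{-1}\mathbb E_P\log\|M_{0:k}\|$. Hence
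$$\limsup_j\mathcal L_j(\theta_j)\le\ell_P(\theta).\tag{7}$$

Next let $A'_k=(1-1/k)A'+\mathbf 1\nu/k$, the restart of $A'$ with $\eta=1/k$. In (2), keep only the term that cuts at the block boundaries. Its weight per block is at least $1/(ek)$. Therefore
$$\liminf_j\mathcal L_j(A'_k,\psi_j)\ge\ell_P(A',\psi)-\frac{\log(edk)}k.\tag{8}$$
If $\|A'-A\|<\rho$, then also $\|A'_k-A\|<\rho$ for large $k$. The hypothesis and (8) give $\liminf_j\mathcal L_j(\theta_j)\ge\ell_P(A',\psi)$. With (7), this proves local optimality. Taking $A'=A$ proves convergence.

Finally, (7) and (8) also hold for $\ell_{P_j}$. Take $Y^j\sim P_j$, and choose $T_j$ so large that $\mathcal L_j$ and $\ell_{P_j}$ differ by at most $1/j$ at the parameter concerned. The rest of the argument is unchanged. ∎

Let $q_\theta(\pi,z)=\sum_i\pi_i\varphi_i^\psi(\cdot\mid z)$ be the one-step predictive law. Let $q^{[L]}(y)$ be this law at time $0$ when the filter $\theta$ starts from $\nu$ at time $-L$.

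**Lemma 10 (Only one limiting predictor).** *Let $P$ be non-degenerate with $\mathbb E|Y_0|^2<\infty$, and let $\theta$ be locally optimal. Then $\mathbb E\|q^{[L]}-q^\infty\|_{\rm TV}\to0$ for a function $q^\infty$ of $(Y_t)_{t\le0}$.*

*Suppose also that $(Y^j,T_j)$ is $P$-typical, $\theta_j\to\theta$, and $\liminf_j\mathcal L_j(\theta_j)\ge\ell_P(\theta)$. Let $\pi^j_t$ be the filter $\theta_j$ run on $Y^j$ from $\nu$. Then every weak limit point $\mathsf m$ of the tight sequence*
$$\frac1{T_j}\sum_{t=0}^{T_j-1}\operatorname{Law}(\pi_t^j,S^tY^j)$$
*satisfies $q_\theta(\pi,Z_0)=q^\infty(y)$ almost surely.*

*Proof.* The map $\Phi_\theta(\pi,y)=(\pi M_1/\pi M_1\mathbf 1,\,Sy)$ is jointly continuous. So $\mathsf m$ is $\Phi_\theta$-invariant, has second marginal $P$, and satisfies $\int\log\pi M_1\mathbf 1\,d\mathsf m\ge\ell_P(\theta)$.

By the ergodic theorem, $n^{-1}\log\pi M_{0:n}\mathbf 1$ converges $\mathsf m$-almost surely. Its limit is at most $\lambda$ and has mean at least $\mathbb E\lambda$, so it equals $\lambda$. Appendix A shows that $\gamma>0$. Thus (1) gives $\operatorname{dist}_{Z_L}(\pi_L^\pi,\pi_L^\nu)\to0$ almost surely. Invariance and bounded convergence now give
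$$\int\|q_\theta(\pi,Z_0)-q^{[L]}(y)\|_{\rm TV}\,d\mathsf m\to0.$$
At least one such $\mathsf m$ exists, by taking $Y^j=Y$ and $\theta_j=\theta$. Hence $q^{[L]}$ is Cauchy in mean under $P$, and both claims follow. ∎

### B.2 Proof of Theorem 3

*Part (a).* Suppose the claim fails for some $\delta$. Then there are $P_j\in\mathcal P$ and $\theta_j\in\Theta$ with $e_{P_j}(\theta_j)\le1/j$ such that the bound fails for every $L\le j$.

The set $\mathcal P$ is weakly compact, its members are non-degenerate, and $|Y_0|^2$ is uniformly integrable over it. Pass to a subsequence with $(P_j,\theta_j)\to(P,\theta)$. By Lemma 9, $\theta$ is locally optimal for $P$, and $\ell_{P_j}(\theta_j)\to\ell_P(\theta)$.

By Lemma 10, choose $L$ so that $\mathbb E_P\|q^{[L]}-q^{[L']}\|_{\rm TV}\le\delta/2$ for all $L\le L'\le\infty$. For $j\ge L$, let $T_j$ be a horizon at which the bound fails for this $L$. Along a further subsequence, $T_j$ is either constant or tends to infinity.

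If $T_j$ is constant, continuity shows that the average in the theorem has a limit of at most $\delta/2$. If $T_j\to\infty$, take $Y^j\sim P_j$. Since $\mathcal L_j(\theta_j)\ge\ell_{P_j}(\theta_j)-(\log d)/T_j$, Lemma 10 applies. The total variation distance between one-step laws is bounded and jointly continuous, so the average converges to $\mathbb E_P\|q^\infty-q^{[L]}\|_{\rm TV}\le\delta/2$. Both cases are contradictions.

*Part (b).* Let $\Lambda(\theta)=\inf_nn^{-1}\mathbb E\log\|\wedge^2M_{0:n}\|_{\rm op}$, with no projection. Both $\Lambda$ and $\ell_P$ are upper semicontinuous, being infima of upper semicontinuous functions. Moreover $\gamma(\theta)\ge2\ell_P(\theta)-\Lambda(\theta)$, with equality when $\theta$ is observable.

If the claim fails, there are $\theta_j\to\theta$ with $\ell_P(\theta_j)\to\max\ell_P$ and $\gamma(\theta_j)\to0$. The limit $\theta$ is a global maximiser, so it is observable, and $\gamma(\theta)>0$ by Appendix A. But then
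$$\liminf_j\gamma(\theta_j)\ge2\ell_P(\theta)-\Lambda(\theta)=\gamma(\theta)>0,$$
a contradiction. ∎

### B.3 Proof of Theorem 4

*Step 1 (a full-probability event).* For each zero pattern of $A$, choose a countable dense subset of the parameters with that pattern. Let $\Theta'$ be their union. Almost surely, the following all hold:

- the empirical measures of $(S^tY)$ converge weakly to $P$;
- the empirical second moments converge to $\mathbb E|Y_0|^2$;
- $n^{-1}\log\|M_{0:n}\|\to\ell_P(\theta')$ for every $\theta'\in\Theta'$.

Fix such a path. Then $(Y,n)$ is $P$-typical, and so is $(S^nY,\lfloor sn\rfloor)$ for every $s>0$. By compactness, it suffices to prove the theorem along subsequences with $\hat\theta_n\to\theta$. Lemma 9, applied to the training block, shows that $\theta$ is locally optimal.

*Step 2 (likelihood after training).* For $\theta'\in\Theta'$ with the zero pattern of $\theta$, put
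$$\Delta=\max_{A_{ij}>0}\Big|\log\frac{A_{ij}}{A'_{ij}}\Big|+\mathbb E\max_i\Big|\log\frac{\varphi_i^\psi}{\varphi_i^{\psi'}}(Y_1\mid Z_0)\Big|.$$
By dominated convergence, $\theta'$ can be chosen to make $\Delta$ arbitrarily small.

Let $\mathcal L_n$ refer to $(S^nY,\lfloor sn\rfloor)$. The inequality $\|M_{n:n+T}\|\ge\|M_{0:n+T}\|/\|M_{0:n}\|$ gives $\liminf_n\mathcal L_n(\theta')\ge\ell_P(\theta')$. Comparing nonnegative matrices entrywise, twice, we obtain
$$\liminf_n\mathcal L_n(\hat\theta_n)\ge\ell_P(\theta')-\Delta\ge\ell_P(\theta)-2\Delta.$$
Since $\Delta$ is arbitrary, Lemma 10 applies for both $s=s_1$ and $s=s_2$.

*Step 3 (scores).* The score is a continuous function of $(\theta,\pi,y)$. It depends on $\pi$ only through the predictive law. So the empirical score distributions on both windows converge weakly to the law of the score of $Y_1$ under $q^\infty$. By subtraction, the same holds on the test block.

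Let $\mathsf F$ be the limiting distribution function. The predictor $q^\infty$ depends only on the past and has positive definite covariance. The observation $Y_1$ has a density given the past. Hence $\mathsf F$ is continuous, and the empirical distribution functions converge to it uniformly. Calibration gives $\mathsf F(\hat R)\to1-\alpha$, and the realised test coverage is $\mathsf F(\hat R)+o(1)$. ∎

### B.4 Proof of Proposition 5

Each head has excess NLL $(\log v+1/v-1)/2=\varepsilon$, and so does their mixture. The posterior log-odds form a non-degenerate random walk with mean zero and finite variance. This walk returns to a bounded interval infinitely often. At those times, distinct positive priors give predictions at a distance bounded away from zero.

Fix a small $a>0$. By Donsker's theorem, the following event has probability bounded away from zero. The log-odds in favour of head 2 exceed $\sqrt n$ on all but the first fraction $a$ of the calibration block, and they lie below $-\sqrt n$ on the second half of the test block.

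Let $F_1$ be the $\chi^2_1$ distribution function and $x_\alpha=F_1^{-1}(1-\alpha)$. On this event, $\hat R\le(x_\alpha+O(a)+o(1))/v_2$. The predictive variance never exceeds $v_2$, and it equals $v_1+o(1)$ on the second half of the test block. The realised coverage is therefore at most
$$\tfrac12F_1(x_\alpha)+\tfrac12F_1(x_\alpha v_1/v_2)+O(a)+o(1).$$
Since $v_1/v_2=1-4\sqrt\varepsilon+O(\varepsilon)$, taking $a$ to be a sufficiently small multiple of $\sqrt\varepsilon$ proves the claim. ∎
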